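# Binary WRFMR With a Negative Weight: Randomly Started Mean Dynamics Solve Every Cooperative Repeated Game in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** WRFMR is a rule for independent learners that combines the relative frequency of obtaining the maximal reward with a weight β ∈ [0, 1/2). Its published analysis gives local stability under a uniqueness assumption and no convergence rate. We show that the sign of β separates near-linear from exponential learning time in the mean dynamics of the rule, that is, in the model with exact frequencies. Each learner has two actions, and an agent with more actions runs one learner per bit of its action. Let N be the total number of bits. For every fixed β < 0 and every cooperative repeated game with deterministic rewards, the dynamics from a small random start lock onto a globally optimal joint action in time O(N log N) with high probability. For β ∈ [0, 1/2), the same starts require time exponential in N in almost every game with 0/1 rewards. A polynomial bound also holds for finite learning rates and, with added noise, for inexact relative frequencies. We give two extensions to stochastic games. One assumes deterministic transitions and no optimal cycles. The other allows arbitrary transitions and evaluates strategies over blocks of episodes. The bounds concern learning time and updates, not the number of plays needed to estimate the frequencies.

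**INDEX TERMS** Multi-agent reinforcement learning, independent learner, repeated game, global convergence, volume expansion.

## I. INTRODUCTION

An independent learner in a cooperative task sees its own actions and the common reward, but not the actions of its teammates. It therefore avoids storing a table over the exponentially many joint actions. It is much less clear whether it avoids an exponential learning time, or finds an optimal joint action at all.

Liu, Zhang and Wang [1] identify these as the two main design questions: convergence to an optimum for any number of agents and actions, and learning speed. Their WRFMR algorithm uses two devices for speed. It normalizes the frequencies with which an agent's actions obtain the maximal reward. It also subtracts a multiple β of each action's probability from the update of its Q-value. For the differential equation that models the algorithm, they prove local stability of the optimal joint actions when no two of them share a component. Global convergence and speed are studied by simulation.

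This article answers both questions in that model, for two-action learners and for agents that code their actions in binary. The answer requires a weight outside the range considered in [1]. Let N be the number of bits in a joint action. The contributions are as follows.

First, for every fixed β < 0, the model solves every cooperative repeated game with deterministic rewards in time O(N log N), with high probability over a small random start (Theorem 1). Nothing is assumed about the set of optimal joint actions. The time is nearly linear in the *logarithm* of the size of the joint action space.

Second, for every schedule of weights in [0, 1/2), near-uniform starts need exponential time in almost every two-action game with 0/1 rewards (Theorem 2). The relative frequency is also necessary for the positive result.

Third, for β < 0 and a suitable learning rate, O(N³ log N) simultaneous discrete updates suffice. If the learners add a little noise, the relative frequencies need only be known to inverse-polynomial accuracy (Theorem 3).

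Fourth, we treat stochastic games. With deterministic transitions, no optimal cycles and synchronous updates, the time is nearly linear in the number of Q-values (Theorem 4). With arbitrary transitions and rewards, a block version of the model converges almost surely to a near-optimal pure joint strategy (Theorem 5).

The proofs combine two facts. A negative weight expands volume in Q-space at a rate proportional to the amount of randomization. Since Q-values move at bounded speed, the total randomization up to time t is only O(N log t). Next, the relative frequency makes the logarithm of the success probability grow at a constant rate whenever play is nearly pure and not optimal. This logarithm starts above −N and cannot exceed zero.

Section II reviews earlier work and Section III defines the games. Section IV formulates the dynamics and analyzes repeated games. Section V treats stochastic games, and Section VI concludes.

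## II. PREVIOUS WORK

The frequency of the maximal reward was introduced as a coordination heuristic in [2]. FMRQ [3] and PMR-EGA [4] have convergence analyses for particular classes of repeated games. WRFMR [1] and the learning automata of [5] have local stability results for any number of agents. These results do not bound the learning time in general games.

Other methods reach a team optimum through memory or organized exploration. Distributed Q-learning [6] retains the first action that achieved the best outcome in a deterministic task. The model-based method of [7] explores the joint action space, and the method of [8] uses exploration phases. These methods use sampled feedback, so their guarantees are of a different kind from ours.

For gradient-like dynamics, multiplicative weights reaches Nash equilibria in generic potential games [9], but these need not be optimal. Follow-the-regularized-leader can need exponential time even with exact payoffs and two players [10]. Independent gradient-bandit learners can be trapped, and their global rates have been proved under gradient-dominance conditions [11]. In general, random initialization alone does not make escape from saddle points fast [12].

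Two ideas used here have earlier sources. The replicator dynamics preserve volume in payoff coordinates [13], and Rantzer [14] derives almost-everywhere convergence from positive divergence. Closest to our Lemma 1, Cheung and Piliouras [15] compare exponential volume growth with the polynomial volume available to cumulative payoffs. They deduce that multiplicative weights in zero-sum games visits nearly pure profiles from a dense set of starts. We use the same comparison to bound an exponential moment of the total randomization. Self-reinforcement, the second idea, is a known heuristic for polarizing message-passing algorithms [16], [17].

The new step is to combine the volume bound with an inequality specific to the relative frequency (Lemma 2). To our knowledge, no global polynomial-time guarantee valid for every set of optimal joint actions was known for dynamics of this kind.

## III. PRELIMINARIES

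### A. STOCHASTIC GAMES

A cooperative stochastic game has n agents with finite action sets $A_i$, a finite set $S$ of nonterminal states, and a common reward. The return of an episode is its discounted sum of rewards, with discount factor $\gamma\in(0,1]$. If $\gamma=1$, episodes are assumed to have bounded length. A pure joint strategy assigns a joint action to every state.

### B. REPEATED GAMES

In a cooperative repeated game, each joint action has a deterministic common reward. A joint action is optimal if its reward is maximal.

Agent i fixes any surjection from $\{-1,1\}^{\lceil\log_2|A_i|\rceil}$ onto $A_i$. Joint actions are then described by strings of
$$N=\sum_{i=1}^n\lceil\log_2|A_i|\rceil\ge1$$
bits. We write $G\subseteq\{-1,1\}^N$ for the set of optimal strings. It can be any nonempty set. If every agent has two actions, no coding is involved and $N=n$.

## IV. NEGATIVE-WEIGHT WRFMR FOR COOPERATIVE AGENTS

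### A. FORMULATION OF THE DYNAMICS

We formulate the rule for $d$ bits and a success function $W:\{-1,1\}^d\to[0,1]$ that is not identically zero. In a repeated game, $d=N$ and $W$ is the indicator of $G$.

Bit $j$ has two Q-values $Q_{j,\pm}$. It takes the value $\pm1$ with probability $p_{j,\pm}$ proportional to $\exp(Q_{j,\pm}/T)$, independently of the other bits. Write $p$ for the resulting law of the string $a$, and put
$$F=\mathbb E_p[W(a)],\qquad f_{j,\pm}=\mathbb E_p[W(a)\mid a_j=\pm1].\tag{1}$$
In a repeated game, $f_{j,\pm}$ is the frequency of the maximal reward given the value of bit $j$. The WRFMR update [1] is
$$Q_{j,\pm}\leftarrow Q_{j,\pm}+\alpha\Big[(1-\beta)\frac{f_{j,\pm}}{f_{j,+}+f_{j,-}}-\beta p_{j,\pm}\Big].\tag{2}$$
As in the analysis in [1], the frequencies are exact and refer to the true maximal reward. Define
$$\theta_j=\frac{Q_{j,+}-Q_{j,-}}{2T},\qquad x_j=\tanh\theta_j,\qquad b_j=\frac{f_{j,+}-f_{j,-}}{f_{j,+}+f_{j,-}}.\tag{3}$$
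Then $p_{j,\pm}=(1\pm x_j)/2$. The function $b_j$ is smooth, takes values in $[-1,1]$, and does not depend on $\theta_j$. Update (2) becomes
$$\theta_j\leftarrow\theta_j+h(b_j+\varepsilon x_j),\qquad h=\frac{\alpha(1-\beta)}{2T},\quad \varepsilon=\frac{-\beta}{1-\beta}.\tag{4}$$
Its limit for small learning rates is the **mean dynamics**
$$\dot\theta_j=v_j(\theta):=b_j+\varepsilon x_j.\tag{5}$$
Negative weights correspond to $0<\varepsilon<1$. The range used in [1] corresponds to $-1<\varepsilon\le0$.

A **random start** means that $\theta(0)$ is uniform on $[-\sigma,\sigma]^d$, where $0<\sigma\le1/4$. Since $1+e^{1/2}<e$, initially
$$p(a)\ge e^{-d}\quad\text{for every }a.\tag{6}$$
Some symmetry breaking is necessary, since $\theta=0$ is stationary when $G=\{(1,1),(-1,-1)\}$.

For $\beta<0$ and $\delta\in(0,1)$, set
$$c=\varepsilon^2(1-\varepsilon),\qquad t_*=t_*(d)=\frac6c\Big(d\ln\frac{18d}{c\sigma}+\ln\frac1\delta\Big).\tag{7}$$
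We say that a trajectory **locks onto $G$ by time $t_*$** if there is a single $g\in G$ such that
$$p_{\theta(t)}(g)\ge1-\tfrac16e^{-2\varepsilon(t-t_*)/3}\qquad\text{for all }t\ge t_*.$$

### B. ANALYSIS FOR NEGATIVE WEIGHTS

Let $D(\theta)$ be the expected Hamming distance from a string drawn from $p$ to the set $G$.

**Theorem 1:** Consider any cooperative repeated game coded by $N$ bits. Let $\beta<0$, and run (5) from a random start.

(a) With probability at least $1-\delta$, the trajectory locks onto $G$ by time $t_*(N)$, and $\int_0^\infty D\,dt\le t_*(N)$. In particular, the joint strategy converges almost surely to a pure optimal joint action.

(b) For every $t>0$,
$$\mathbb E\Big[\frac1t\int_0^t\frac{D}{N}\,d\tau\Big]\le\frac{1+(2/\varepsilon)\ln(1+2t/\sigma)}{2(1-\varepsilon)t}.$$

The bound in (b), on the fraction of bits that must be corrected, depends on neither the game nor the number of agents.

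The proof uses three lemmas, in which $0<\varepsilon<1$. Define
$$m_j=1-x_j^2,\qquad M=\sum_jm_j,\qquad I(t)=\int_0^tM(\theta(\tau))\,d\tau.$$
Thus $M$ is the total variance of the bits. If $M<1$, no $\theta_j$ is zero, and we let $g=g(\theta)$ be the string of signs of $\theta$. Then
$$1-p(g)\le\sum_j\frac{1-|x_j|}2\le\frac M2.\tag{8}$$

**Lemma 1 (total randomization):** Let $b:\mathbb R^d\to[-1,1]^d$ be any smooth map such that $b_j$ does not depend on $\theta_j$. For (5) with a random start,
$$\mathbb E\,e^{\varepsilon I(t)}\le(1+2t/\sigma)^d.\tag{9}$$
Hence $\mathbb E I(t)\le(d/\varepsilon)\ln(1+2t/\sigma)$. For each fixed $t$, with probability at least $1-\delta$,
$$\varepsilon I(t)\le d\ln(1+2t/\sigma)+\ln(1/\delta).\tag{10}$$

*Proof:* The field $v$ is smooth and bounded, so its time-$t$ map is a diffeomorphism. Its divergence is $\varepsilon M$. By Liouville's formula, the Jacobian determinant of the map is $e^{\varepsilon I(t)}$.

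The left side of (9) is therefore the volume of the image of $[-\sigma,\sigma]^d$, divided by $(2\sigma)^d$. Since $|v_j|\le2$, this image lies in $[-\sigma-2t,\sigma+2t]^d$. This proves (9). The other two claims follow from Jensen's and Markov's inequalities. ∎

Next let $q(a)=p(a)W(a)/F$ be the law of the string conditioned on success. Draw $a\sim p$ and $a'\sim q$ independently, and put
$$z_j=2\Pr(a_j\ne a_j'),\qquad Z=\sum_jz_j.$$

**Lemma 2 (progress):** For every success function $W$,
$$\frac{\partial\ln F}{\partial\theta_j}=b_jz_j,\qquad m_j=z_j(1+x_jb_j),\tag{11}$$
and
$$v_j\frac{\partial\ln F}{\partial\theta_j}\ge(1-\varepsilon)z_j-(2-\varepsilon)m_j.\tag{12}$$
Consequently, every trajectory of (5) that starts in $[-\sigma,\sigma]^d$ satisfies
$$(1-\varepsilon)\int_0^tZ\,d\tau\le d+2I(t).\tag{13}$$

*Proof:* Drop the index $j$ and put $\bar f=(f_++f_-)/2$. Then $f_\pm=\bar f(1\pm b)$ and $F=\bar f(1+xb)$. The mean of bit $j$ under $q$ is
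$$y=\frac{p_+f_+-p_-f_-}{F}=\frac{x+b}{1+xb}.$$
Therefore $z=1-xy=m/(1+xb)$. Neither $\bar f$ nor $b$ depends on $\theta_j$, so $\partial\ln F/\partial\theta_j=mb/(1+xb)=bz$. This proves (11).

Put $w=xb$. Since $b^2\ge w^2$,
$$b(b+\varepsilon x)\ge w^2+\varepsilon w=(1+w)^2-(2-\varepsilon)(1+w)+(1-\varepsilon).$$
Discard the square, multiply by $z$, and use $z(1+w)=m$. This gives (12).

Finally, sum (12) over $j$ and integrate. By (6), $F(0)\ge e^{-d}\max W$, while $F(t)\le\max W$. This gives (13). ∎

For a target set $G\subseteq\{-1,1\}^d$, define
$$\mathcal L=\{\theta:\ M(\theta)\le\varepsilon/3,\ g(\theta)\in G\}.$$

**Lemma 3 (locking):** Let $b$ be as in Lemma 1, and assume the following.

- (A) On $\mathcal L$, we have $g_jb_j\ge-M/2$ for all $j$.
- (B) There is a continuous function $Y(\theta)\ge0$ such that $Y\ge5/6$ whenever $M\le\varepsilon/3$ and $g\notin G$. Moreover, $(1-\varepsilon)\int_0^tY\,d\tau\le d+2I(t)$ along every trajectory from $[-\sigma,\sigma]^d$.

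Then, with probability at least $1-\delta$ over a random start, the trajectory locks onto $G$ by time $t_*$ and $\varepsilon I(t_*)\le ct_*/3$.

*Proof:* On $\mathcal L$ we have $|x_j|\ge1-M\ge2/3$. By (A),
$$g_jv_j\ge\varepsilon(1-M)-M/2\ge\varepsilon/2.\tag{14}$$
Every $|\theta_j|$ thus increases, and
$$\dot m_j=-2|x_j|m_j\,g_jv_j\le-\tfrac23\varepsilon m_j.$$
So $\mathcal L$ is forward invariant. Along a trajectory in $\mathcal L$, the string $g$ is constant and $M$ decays at rate at least $2\varepsilon/3$. By (8), the trajectory locks onto $G$ if $\theta(t_*)\in\mathcal L$.

Suppose that $\theta(t)\notin\mathcal L$. Then the trajectory is outside $\mathcal L$ throughout $[0,t]$, where $1\le3M/\varepsilon+6Y/5$. Integrating and using (B),
$$t\le\frac{3I(t)}\varepsilon+\frac{6(d+2I(t))}{5(1-\varepsilon)}.$$
Multiply by $c/3$. Since $3(1-\varepsilon)+12\varepsilon/5\le3$, we obtain
$$\frac{ct}3\le\varepsilon I(t)+\frac{2d}5.\tag{15}$$

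For $\kappa\ge1$ and $u\ge0$, we have $\ln(1+\kappa u)\le\ln\kappa+u$. Take $\kappa=12d/(c\sigma)$ and $u=ct/(6d)$. Because $12e^{2/5}<18$, every $t\ge t_*$ satisfies
$$d\ln(1+2t/\sigma)+\ln\frac1\delta+\frac{2d}5<\frac{ct}6+\frac{ct_*}6\le\frac{ct}3.\tag{16}$$
On the event (10) at $t=t_*$, inequality (16) rules out (15) and also gives $\varepsilon I(t_*)\le ct_*/3$. ∎

*Proof of Theorem 1:* If $g\in G$, then by (8),
$$f_{j,g_j}\ge p(g)\ge(1-M/2)f_{j,-g_j}.$$
This implies (A).

The string $a'\sim q$ always lies in $G$, so
$$Z/2\ge D\ge1-F.\tag{17}$$
If $M\le\varepsilon/3$ and $g\notin G$, then $1-F\ge p(g)\ge5/6$. Together with (13), this proves (B) for $Y=Z/2$. Lemma 3 now gives the locking claim.

On the event of that lemma, (13) and (17) give
$$\int_0^{t_*}D\,dt\le\frac{N+2I(t_*)}{2(1-\varepsilon)}\le\frac{t_*}{12}+\frac{t_*}3.$$
After time $t_*$ we have $D\le M/2$, whose integral is at most $1/4$. The total is at most $t_*$. Since $\delta$ is arbitrary, convergence is almost sure. This proves (a).

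Part (b) follows by taking expectations in (13) and using (17) and Lemma 1. ∎

For fixed $\beta$, $\sigma$ and $\delta$, the bound on $\int_0^\infty D\,dt$ is optimal up to a factor $O(\log N)$. If $G$ is a single string, then $|\theta_j|\le1/2$ and $D\ge N/4$ throughout $[0,1/8]$.

### C. ANALYSIS FOR NONNEGATIVE WEIGHTS

Here every agent has two actions, so (5) is the unmodified model of [1].

**Theorem 2:** Let $2e^{-N/10}\le\rho\le1/2$. Form an $N$-agent game by giving each joint action, independently, reward 1 with probability $\rho$ and reward 0 otherwise. With probability at least
$$1-N2^{N+1}\exp(-e^{N/15}),$$
the game has maximal reward 1 and the following property. For every start in $[-1/4,1/4]^N$ and every piecewise continuous schedule $\beta(t)\in[0,1/2)$,
$$F(\theta(t))\le3\rho/2\qquad\text{for all }t\le e^{N/10}/4.$$
If $\beta(t)\ge3e^{-N/10}$ throughout, the same bound holds for all $t\ge0$.

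For $\rho=1/2$, the game is uniformly distributed over all 0/1 reward tables.

*Proof:* Let $W$ be the reward table, and put $\nu=e^{-N/5}$. The frequency $f_{j,\pm}$ is multi-affine in $(x_l)_{l\ne j}$. Its extreme values on $[-1/2,1/2]^{N-1}$ are therefore attained at corners.

At a corner, $f_{j,\pm}$ is a weighted average of independent Bernoulli($\rho$) variables. The squared weights sum to $(5/8)^{N-1}$. Hoeffding's inequality [18] and $\ln(8/5)-2/5>1/15$ give
$$\Pr(|f_{j,\pm}-\rho|>\nu)\le2\exp\big(-2\nu^2(8/5)^{N-1}\big)\le2\exp(-e^{N/15}).$$
There are $N2^N$ choices of bit, sign and corner. With the stated probability, all frequencies are thus within $\nu$ of $\rho$ on the box $\|\theta\|_\infty\le1/2$.

Since $\nu\le\rho/2$, the table $W$ is then nonzero. On the box,
$$F\le3\rho/2,\qquad |b_j|\le2\nu/\rho\le e^{-N/10}.$$
For $\beta\ge0$, the term $\varepsilon x_j$ does not increase $|\theta_j|$. Hence $|\theta_j|$ grows at rate at most $e^{-N/10}$, and the trajectory stays in the box until time $e^{N/10}/4$.

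If $\beta\ge3e^{-N/10}$, then $|\varepsilon|\tanh(1/2)\ge\beta\tanh(1/2)>e^{-N/10}$. The field points strictly inward on every face, so the trajectory never leaves the box. ∎

The time bound also holds for the discrete update (4) with $h\le1$, with $t$ equal to the sum of the step sizes. Indeed, $|\theta_j+h\varepsilon x_j|\le|\theta_j|$ in that case.

A negative weight is not enough without the relative frequency. Replace $b_j$ in (5) by $f_{j,+}-f_{j,-}$, and take $G=\{(1,\dots,1)\}$. Suppose that $n_0$ coordinates start at or below $-\sigma/2$. While they remain there, each receives a signal of at most $2^{1-n_0}$. If $2^{1-n_0}<\varepsilon\tanh(\sigma/2)$, none of them ever rises above $-\sigma/2$. Under a random start, $n_0$ is binomial with mean $N/4$. For fixed $\beta<0$ and $\sigma$, the unnormalized rule therefore fails with probability tending to one.

### D. FINITE LEARNING RATES AND INEXACT FREQUENCIES

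Consider the simultaneous update
$$\theta^{k+1}=\theta^k+h\big(\hat b^k+\varepsilon x(\theta^k)+\xi^k\big).\tag{18}$$
With $\hat b^k=b(\theta^k)$ and $\xi^k=0$, this is exactly (2).

**Theorem 3:** In the setting of Theorem 1, let
$$0<h\le\frac c{6N^2},\qquad K=\Big\lceil\frac{12}{ch}\Big(N\ln\frac{36N}{c\sigma}+\ln\frac1\delta\Big)\Big\rceil,\qquad\eta=\frac{\varepsilon(1-\varepsilon)}8.$$

(a) Let $\hat b^k=b(\theta^k)$ and $\xi^k=0$. With probability at least $1-\delta$, we have $\theta^k\in\mathcal L$ for all $k\ge K$, and the joint strategy converges to the optimal joint action $g(\theta^K)$.

(b) Let each $\xi^k$ be drawn afresh and uniformly from $[-\eta,\eta]^N$. Let $\hat b^k$ be any estimate, chosen before $\xi^k$ is drawn, with $\|\hat b^k-b(\theta^k)\|_\infty\le\eta\delta/(NK)$. Then the conclusion of (a) holds with probability at least $1-2\delta$.

*Proof:* First take exact frequencies and any fixed sequence with $\|\xi^k\|_\infty\le\eta$. Each coordinate moves by at most $2h$ per step. Put $t=hK$ and $I=h\sum_{k<K}M(\theta^k)$.

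*Volume.* The number $b_j$ is the mean of $a_j$ under the law proportional to $W(a)\exp(\sum_{l\ne j}\theta_la_l)$. For $l\ne j$, the derivative $\partial b_j/\partial\theta_l$ is therefore a covariance of two signs. So all entries of the Jacobian matrix $J$ of $v$ lie in $[-1,1]$, and $\|J\|_F\le N$. Since $hN\le1/2$, each update is the identity plus a smooth contraction, and hence a diffeomorphism.

For complex $|\lambda|\le1/2$, we have $|\ln(1+\lambda)-\lambda|\le|\lambda|^2$. The squared moduli of the eigenvalues of $J$ sum to at most $\|J\|_F^2$. Hence
$$\ln\det(\mathrm{Id}+hJ)\ge h\varepsilon M-h^2N^2\ge h\varepsilon M-hc/6.$$
The proof of Lemma 1 now shows that, with probability at least $1-\delta$,
$$\varepsilon I\le ct/6+N\ln(1+2t/\sigma)+\ln(1/\delta).\tag{19}$$

*Progress.* Write
$$\ln F=\ln\sum_aW(a)e^{\langle\theta,a\rangle}-\sum_j\ln(2\cosh\theta_j).$$
The first term is convex. The second derivative of $\ln\cosh\theta_j$ is $m_j$, which changes by a factor of at most $e^{4h}\le2$ during one step. So the increment of $\ln F$ is at least its linear approximation minus $4h^2M$.

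By (11), the disturbance lowers the linear term by at most $h\eta Z$. Using (12) and $4h\le\varepsilon$, we get
$$\ln F(\theta^{k+1})-\ln F(\theta^k)\ge h\big[(1-\varepsilon)Z/2-2M\big].$$
Summing gives condition (B) for $Y=Z/2$, with sums in place of integrals.

*Locking.* By (14), a step from $\mathcal L$ increases every $g_j\theta_j$ by at least $h(\varepsilon/2-2\eta)\ge h\varepsilon/4$. This allows for an additional estimation error of size $\eta$. Thus $\mathcal L$ is invariant, and a trajectory in it converges to the pure joint action $g$.

If $\theta^K\notin\mathcal L$, the derivation of (15) applies unchanged. Combining it with (19) gives
$$ct/6\le N\ln(1+2t/\sigma)+\ln(1/\delta)+2N/5.$$
By the choice of $K$, this contradicts (16) with $c/2$ in place of $c$. This proves (a). By conditioning, the same conclusion holds for exact frequencies and random $\xi^k$.

For (b), compare one exact and one inexact step from the same history. Their laws are uniform on two cubes of side $2h\eta$. The centers differ by at most $h\eta\delta/(NK)$ in each coordinate, so the total variation distance is at most $\delta/(2K)$. The two processes can therefore be coupled to agree for $K$ steps, except with probability $\delta/2$. After step $K$, the errors are at most $\eta$ and the locking argument applies. ∎

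For fixed $\beta$, $\sigma$ and $\delta$, the largest permitted step gives $K=O(N^3\log N)$.

## V. NEGATIVE-WEIGHT WRFMR FOR STOCHASTIC GAMES

Each state now has its own $N$ bits. A pure joint strategy is a string of $d=N|S|$ bits.

### A. DETERMINISTIC TRANSITIONS

Suppose that transitions and rewards are deterministic. Let $R^*(s)$ be the maximal return from $s$, with $R^*=0$ at terminal states. A joint action that leads from $s$ to $s'$ with reward $r$ is *optimal at $s$* if $r+\gamma R^*(s')=R^*(s)$.

Assume that there are **no optimal cycles**: no sequence of optimal joint actions returns to its initial state. This holds in finite-horizon tasks whose state includes the time. It also holds when each step has the same positive cost and a rewarded terminal goal is reachable from every state. The box-pushing task of [1] has this reward structure.

Call an episode from $s$ *successful* if its return is $R^*(s)$. Equivalently, it uses only optimal joint actions. Following the stochastic-game version of WRFMR, a bit $j$ of state $s$ uses as $f_{j,\pm}$ the probability of success from $s$, given the value of that bit at the first step. We consider the synchronous model, in which all $d$ coordinates follow (5).

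**Theorem 4:** Consider a cooperative stochastic game with deterministic transitions and rewards and no optimal cycles. Let $G$ be the set of pure joint strategies that attain the maximal return from every state. For $\beta<0$ and a random start, the synchronous model locks onto $G$ by time $t_*(N|S|)$ with probability at least $1-\delta$.

*Proof:* Let $F_s>0$ be the probability of success from $s$, with $F_s=1$ at terminal states. Put $W_s(a)=F_{s'}$ if the joint action $a$ is optimal at $s$ and leads to $s'$. Put $W_s(a)=0$ otherwise.

There are no optimal cycles, so $W_s$ does not depend on the parameters of state $s$. The frequencies at $s$ are given by (1) with $W=W_s$. Thus Lemma 1 applies to the whole system, and (12) applies to $F_s$ and the bits of $s$. Write $q_s$ and $Z_s$ for the corresponding local quantities.

Let $\mu_s(s')$ be the probability that an episode from $s$ visits $s'$, given that it succeeds. We can write $F_s=P_0+P_1F_{s'}$. Here $P_0$ is the probability of succeeding without visiting $s'$, and $P_1$ is the probability of reaching $s'$ by optimal joint actions. Neither depends on the parameters of $s'$. For a bit $j$ of $s'$, it follows that
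$$\frac{\partial\ln F_s}{\partial\theta_j}=\mu_s(s')\frac{\partial\ln F_{s'}}{\partial\theta_j}.$$
By (12) and $\mu_s\le1$,
$$\frac d{dt}\ln F_s\ge(1-\varepsilon)\sum_{s'\in S}\mu_s(s')Z_{s'}-2M.\tag{20}$$

Draw an entire pure strategy $a\sim p$. Independently, draw an episode $\omega$ from $s$ conditioned on success. Given that $\omega$ visits $s'$, its joint action there has law $q_{s'}$. The sum in (20) is therefore twice the expected number of bits along $\omega$ that disagree with $a$.

If no bit disagrees, then $a$ succeeds from $s$. The probability that $a$ succeeds from $s$ is $F_s$, because a successful episode visits each state at most once. The sum in (20) is thus at least $2(1-F_s)$.

Put $\Phi=\min_{s\in S}F_s$. The function $\ln\Phi$ is locally Lipschitz in time. Almost everywhere, its derivative equals that of $\ln F_s$ for a minimizing $s$. Hence
$$\frac d{dt}\ln\Phi\ge2(1-\varepsilon)(1-\Phi)-2M.$$
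Since $\Phi(0)\ge e^{-d}$ and $\Phi\le1$, the integral inequality in (B) holds for $Y=1-\Phi$.

Suppose that $M\le\varepsilon/3$. If $g\notin G$, then $g$ fails from some state, so $Y\ge p(g)\ge5/6$. If $g\in G$, then $f_{j,g_j}\ge p(g)\ge1-M/2$ for every $j$, which gives (A). Lemma 3 completes the proof. ∎

### B. ARBITRARY TRANSITIONS AND REWARDS

With random transitions, a strategy can attain the largest possible return and still have a poor mean. We therefore change the success signal.

Rescale returns to $[0,1]$, and fix an initial distribution. Let $V(a)$ be the expected return of the pure joint strategy $a\in\{-1,1\}^d$, and assume that $V^*=\max V>0$. The agents draw $a\sim p$, hold it for $\ell$ independent episodes, and multiply the $\ell$ returns. The mean of this signal is
$$W(a)=V(a)^\ell.\tag{21}$$
For 0/1 returns, this is the probability that every episode in the block succeeds. Raising an expected utility to a power by replication is a known device in Bayesian design [19].

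**Theorem 5:** Let $\beta<0$, $\Delta\in(0,1)$, and
$$\ell\ge\frac1\Delta\Big(1+d+\frac d2\ln\frac1{1-\varepsilon}\Big).$$
Put $G=\{a:V(a)>(1-\Delta)V^*\}$. Run (5) with the success function (21) from a random start.

(a) Almost surely, the joint strategy converges to a pure strategy in $G$.

(b) For every $t>0$,
$$\mathbb E\int_0^tp_{\theta(\tau)}(G^c)\,d\tau\le\frac d{1-\varepsilon}\Big(1+\frac2\varepsilon\ln(1+2t/\sigma)\Big).$$

(c) If $\Delta$ is small enough that every strategy in $G$ is optimal, the trajectory locks onto $G$ by time $t_*(d)$ with probability at least $1-\delta$.

*Proof:* Define
$$\Psi=\ln F-\frac12\sum_j\ln(1-\varepsilon x_j^2).$$
By (11),
$$\frac{\partial\Psi}{\partial\theta_j}=m_j\Big(\frac{b_j}{1+x_jb_j}+\frac{\varepsilon x_j}{1-\varepsilon x_j^2}\Big)=\frac{m_jv_j}{\lambda_j},\tag{22}$$
where $\lambda_j=(1+x_jb_j)(1-\varepsilon x_j^2)>0$. So $\Psi$ is nondecreasing. With $W^*=(V^*)^\ell$, inequality (6) gives
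$$F(t)\ge(1-\varepsilon)^{d/2}e^{-d}W^*\qquad\text{for all }t.\tag{23}$$
By the choice of $\ell$,
$$W(a)\le e^{-\ell\Delta}W^*\le F(t)/2\qquad\text{for all }a\notin G\text{ and all }t.\tag{24}$$

It follows that $q(G^c)\le p(G^c)/2$. For independent $a\sim p$ and $a'\sim q$,
$$\tfrac12p(G^c)\le p(G^c)-q(G^c)\le\Pr(a\ne a')\le Z/2.$$
Thus $p(G^c)\le Z$. Part (b) follows from (13) and Lemma 1.

The same inequality, with (8) and (13), gives (B) for $Y=Z$. Under the hypothesis of (c), on $\mathcal L$ we have $f_{j,g_j}\ge(1-M/2)W^*$ and $f_{j,-g_j}\le W^*$. This gives (A), and Lemma 3 proves (c).

For (a), we use the Łojasiewicz convergence theorem in the following form [20, Theorem 2.2]. Let $H$ be real analytic on $\mathbb R^d$, and let $\psi(t)$ be a bounded $C^1$ curve. Suppose that $\frac d{dt}H(\psi)\ge\kappa\|\nabla H(\psi)\|\,\|\dot\psi\|$ for some $\kappa>0$, and that $\frac d{dt}H(\psi)=0$ implies $\dot\psi=0$. Then $\psi(t)$ converges.

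Put $\psi_j=\arcsin x_j$. By (22), $\dot\psi_j=\lambda_j\,\partial\Psi/\partial\psi_j$. We have
$$1+x_jb_j=\frac{2F}{f_{j,+}+f_{j,-}}\ge\frac F{W^*},$$
so (23) bounds every $\lambda_j$ between two positive constants. The function
$$H=e^\Psi=F\prod_j(1-\varepsilon\sin^2\psi_j)^{-1/2}$$
is analytic on $\mathbb R^d$, since $F$ is a polynomial in the $\sin\psi_j$. Along the trajectory, its gradient is a positive multiple of that of $\Psi$. Both hypotheses hold, so $x(t)$ converges.

Therefore $I(t)/t$ converges to $\lim M$. Lemma 1 gives $\mathbb EI(t)/t\to0$. By Fatou's lemma, $\lim M=0$ almost surely, so the limit is a pure strategy $g$. Finally, $W(g)=\lim F(t)>0$, and (24) forces $g\in G$. ∎

## VI. CONCLUSION

In the mean dynamics of binary WRFMR, the sign of the weight decides the learning speed. From a small random start, a fixed negative weight solves every cooperative repeated game with deterministic rewards in time O(N log N) with high probability. Nonnegative weights need exponential time in almost every 0/1 game. The same argument gives a polynomial bound for discrete updates and global guarantees for two models of stochastic games.

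These are not sample-complexity bounds. Finding a single hidden optimum takes exponentially many plays for any learner. Conversely, agents with exact frequencies and an agreed order could fix their bits one at a time. The theorems show that one smooth rule, run simultaneously and without coordination, matches that linear count in learning time up to a logarithmic factor.

Three questions remain open here. We have not analyzed negative weights with the moving-average estimator of [1]. We have not treated the normalization over three or more actions without binary coding. We also do not know whether the locking time can be sublinear in N for every game.
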